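# CAUSE WITHOUT TIME: HORIZON-FREE REINFORCEMENT LEARNING FROM LEARNED CREDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal credit assignment aims to make the cost of reinforcement learning depend on the decisions and rewards that matter, however long the episode. Its theory so far mostly compares gradient estimators at a fixed policy. We prove an end-to-end guarantee in which credit is learned from the agent's own episodes. Suppose that at most $k$ of $N$ reward streams are controllable, and that a class $\mathcal F$ can represent the credit of actions for each stream. Our algorithm comes within $\varepsilon$ of every policy that has concentrability $\kappa$ and trajectory divergence $D$ relative to the initial policy. It uses $\mathrm{poly}(k,D,\kappa,1/\varepsilon)\log(N|\mathcal F|)$ episodes. The horizon does not appear, and no value function, transition model or reset is needed. The main device is a clock that measures an episode by how much it surprises the current policy. Lower bounds show that polynomial dependence on $D$ and logarithmic dependence on $N$ are necessary, and that pooling rewards over delays raises $\log N$ to $N$.

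## 1 INTRODUCTION

An episode may contain a million steps and only ten decisions that affect its outcome. A temporal estimator such as REINFORCE (Williams, 1992) takes in noise from all million. Hindsight methods (Harutyunyan et al., 2019; Meulemans et al., 2023) learn how each action changes the probability of each later outcome, in the hope of paying only for the ten.

Our starting point is HDCA (Anonymous, 2027), which resolves credit by delay and trusts it less where it is unreliable. Its analysis concerns the quality of a gradient estimate, and it assumes that the learned model stays consistent as the policy changes. The general theory of policy optimization does count episodes, but its bounds are polynomial in the horizon $T$ (Kakade & Langford, 2002; Agarwal et al., 2021; see Appendix A). We ask whether credit that has to be learned can remove the horizon. There are three obstacles.

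**(O1) Errors add up.** The value of a policy depends on credit at $T$ steps and, for each step, at up to $T$ delays. Bounding these errors one at a time brings the horizon back.

**(O2) Keeping coverage is expensive.** An improving policy stops visiting states and actions that it may later need. The standard remedy follows the initial policy up to a uniformly random time and then switches. This protects one step per episode and costs a factor of $T$.

**(O3) Errors reinforce themselves.** As Anonymous (2027) observe, wrong credit moves the policy away from the data that would correct it. Moreover, with far fewer than $T$ episodes, a learned model can be wrong at every step of a rare trajectory without the learner noticing.

We introduce **S**urprise-**C**locked **C**redit **A**ssignment (SCCA). For O1, it fits the credit of all steps jointly, one reward stream at a time, and discards every fit that does not clearly beat zero. For O2, it switches policies after a random amount of accumulated log-likelihood ratio. For O3, we show that this clock has a short range as long as the errors are small, and that the errors are small within its range. A stopping-time argument closes the loop.

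**Contributions.** Theorem 3.3.1 bounds the number of episodes used by SCCA, with no dependence on the horizon or on the numbers of states and actions. When each time step has its own reward stream, the horizon enters only through $\log N=\log T$, even though the return can be of order $T$. To our knowledge, this is the first horizon-free sample complexity bound for model-free policy optimization with general function classes under single-policy concentrability. It is new even for a single terminal reward. Section 4 gives lower bounds. The degree of our polynomial is large, and we do not claim that it is optimal.

## 2 BACKGROUND AND NOTATION

We consider an episodic MDP with finite but arbitrarily large state and action sets. After action $A_t$ in state $S_t$, the environment draws nonnegative rewards $R^1_t,\dots,R^N_t$ and a next state, which may be terminal. A *policy* is Markov, while a *strategy* may depend on the history. From every state and under every strategy, the expected episode length is at most $T$, and each *stream* has total $Y_j:=\sum_tR^j_t\le1$. The objective is $J(\pi):=\mathbb E^\pi\sum_jY_j$. The learner can only run episodes from the initial distribution. It knows an initial policy $\pi_0$ with full support.

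For a policy $\pi$ and a function $g(s,a)$, write $\pi g(s):=\sum_a\pi(a\mid s)g(s,a)$. Let $Q_j^\pi$ and $V_j^\pi=\pi Q_j^\pi$ be the value functions of stream $j$. The *credit* for that stream is

$$C_j^\pi(s,a):=Q_j^\pi(s,a)-V_j^\pi(s).$$

To obtain the setting of Anonymous (2027) with rewards in $[0,1]$, put time into the state and let stream $j$ be the reward at time $j$. Then $N=T$, and at time $t$ the function $C^\pi_{t+z}$ is their delay-resolved credit at delay $z$. An outcome whose delay is random can instead be given a stream of its own.

**Assumption 2.1** (Few controllable streams). *There is an unknown set $\mathcal K$ of at most $k$ streams such that $C_j^\pi=0$ for all $j\notin\mathcal K$ and all $\pi$.*

The other streams are distractors. They may be arbitrarily correlated with each other and with the states.

Let $\operatorname{osc}g(s):=\max_ag(s,a)-\min_ag(s,a)$. Define $\|g\|^2:=\sup\mathbb E\sum_t(\operatorname{osc}g(S_t))^2$, where the supremum is over strategies.

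**Assumption 2.2** (Credit class). *The learner has a finite class $\mathcal F\ni0$ of functions $f(s,a)\in[-1,1]$. For every stream $j$ and every policy $\pi$ with full support, some $f\in\mathcal F$ satisfies $\|f-C_j^\pi\|^2\le\zeta$.*

We use this assumption only for the policies that the algorithm produces. It concerns only differences between actions, so it is weaker than realizability of $Q_j^\pi$.

It also covers hindsight models. For a binary reward, the contribution coefficients of the two outcomes are $w_1=C/V$ and $w_0=-C/(1-V)$. Hence $C=w_1|w_0|/(|w_0|+|w_1|)$, read as zero in degenerate cases. A class containing the true coefficients therefore yields a credit class of the same size. A bounded Lipschitz family with $d$ parameters can be replaced by a net with $\log|\mathcal F|=O(d\log(T/\zeta))$.

**Definition 2.3** (Comparators). *Let $d^\pi(s,a)$ be the expected number of visits to $(s,a)$. The set $\Pi(\kappa,D)$ consists of the policies $\pi^\star$ with*

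$$d^{\pi^\star}\le\kappa\,d^{\pi_0},\qquad \mathbb E^{\pi^\star}\sum_t\mathrm{KL}\big(\pi^\star(\cdot\mid S_t)\,\|\,\pi_0(\cdot\mid S_t)\big)\le D.$$

The first condition is the usual single-policy concentrability, which separates credit assignment from exploration. The second counts the decisions that matter. If $\pi_0$ is uniform on the action set $\mathcal A$ and $\pi^\star$ departs from it at $m$ steps on average, then $D=m\log|\mathcal A|$ suffices. The learner is not told which steps these are.

## 3 METHOD

Each round of SCCA collects episodes (Section 3.1), fits credit (Section 3.2) and updates the policy (Section 3.3). Given $k,\kappa,D\ge1$ and $\varepsilon,\delta\in(0,1)$, its parameters are

$$L:=\Big\lceil\frac{24kD}{\varepsilon}\Big\rceil,\qquad K:=L^2,\qquad\eta:=\frac1{4L},\qquad\xi_0:=\frac{\varepsilon^2}{2\cdot10^6\,\kappa Dk^3L^3},$$

$$r:=\Big\lceil2\log_2\frac1{\xi_0}\Big\rceil,\qquad\xi:=\frac{\xi_0}r,\qquad M:=3Lr,\qquad n:=\Big\lceil\frac{168r^2}{\xi}\log\frac{KN|\mathcal F|}\delta\Big\rceil .$$

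None of them involves $T$. Note that $r\ge4$ and $2^{-r}\le\xi$.

### 3.1 THE SURPRISE CLOCK

Fix the current policy $\pi$, which has full support. Along a trajectory, define the accumulated surprise and its passage times by

$$\Lambda_t:=\sum_{u\le t}\log\frac{\pi_0(A_u\mid S_u)}{\pi(A_u\mid S_u)},\qquad\sigma_m:=\min\{t:\Lambda_t\ge m\}.$$

A *clocked episode* begins by drawing a level $m$ uniformly from $\{0,\dots,M\}$. If $m=0$, it follows $\pi$ and every step is called *active*. Otherwise it proceeds as follows.

1. Draw proposals from $\pi_0$ and execute them, until a proposal would bring $\Lambda_t$ to $m$ or above.
2. At that *handover* step, toss a fair coin. Execute either the proposal or a fresh draw from $\pi$.
3. Follow $\pi$ afterwards. The handover step and all later steps are active.

The coin compares an action that $\pi$ may have abandoned with the actions that $\pi$ prefers.

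Let $\mathcal G_t$ be the information available just before $A_t$ is chosen, including the level and the proposal but not the coin. The law of $A_t$ given $\mathcal G_t$ is known to the learner. For any function $g$, put

$$\Delta_t(g):=\mathbf 1\{t\text{ active}\}\big(g(S_t,A_t)-\mathbb E[g(S_t,A_t)\mid\mathcal G_t]\big),\qquad v_t(g):=\mathbb E[\Delta_t(g)^2\mid\mathcal G_t].$$

We measure an error $g$ at a state–action pair by

$$\psi_g^\pi:=(g-\pi g)^2+\pi\big[(g-\pi g)^2\big].$$

**Lemma 3.1.1** (Coverage by the clock). *For every $g$,*

$$\mathbb E^{\pi_0}\min\Big\{1,\sum_{t\le\sigma_M}\psi^\pi_g(S_t,A_t)\Big\}\le4e(M+1)\,\mathbb E^{\rm clock}\min\Big\{1,\sum_t\big(\Delta_t(g)^2+v_t(g)\big)\Big\}.$$

The proof is in Appendix C.1. The price of coverage is thus the number of levels, in place of the number of steps. In exchange, the lemma says nothing about steps after $\sigma_M$.

### 3.2 GATED CREDIT REGRESSION

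Following direct advantage estimation (Pan et al., 2022), we regress an outcome on the sum of centered credits along the episode. This sum can be as large as the episode length, so we stop it:

$$X_t(f):=\sum_{u<t}\Delta_u(f),\qquad\nu_f:=\min\{t:|X_t(f)|\ge2r\},\qquad Z_f:=X_{\nu_f}(f).$$

If $\nu_f=\infty$, then $Z_f$ is the full sum. Let $\widehat{\mathcal L}_j(f)$ be the average of $(Y_j-Z_f)^2$ over $n$ clocked episodes, and set

$$\widehat f_j\in\arg\min_{f\in\mathcal F}\ \widehat{\mathcal L}_j(f)+\xi\,\mathbf 1\{f\ne0\}.\tag{1}$$

The penalty is a reliability gate. A stream receives credit only if some model explains it better than zero does by a margin.

**Lemma 3.2.1** (Accuracy of gated credit). *Under Assumptions 2.1 and 2.2 with $\zeta\le\xi$, the following holds with probability at least $1-\delta/K$. We have $\widehat f_j=0$ for all $j\notin\mathcal K$, and for all $j$ the error $g=\widehat f_j-C_j^\pi$ satisfies*

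$$\mathbb E^{\rm clock}\min\Big\{1,\sum_t\big(\Delta_t(g)^2+v_t(g)\big)\Big\}\le19\xi .$$

The proof is in Appendix C.2.

### 3.3 HORIZON-FREE POLICY IMPROVEMENT

For $i=0,\dots,K-1$, SCCA collects $n$ fresh clocked episodes for $\pi_i$, computes the fits $\widehat f_{i,j}$ by (1), and sets

$$f_i:=\frac1k\sum_{j=1}^N\big(\widehat f_{i,j}-\pi_i\widehat f_{i,j}\big),\qquad\pi_{i+1}(a\mid s):=\pi_i(a\mid s)\big(1+\eta f_i(s,a)\big).\tag{2}$$

If more than $k$ fits are nonzero, it uses $f_i:=0$ instead. Thus $|f_i|\le2$ and $\pi_if_i=0$, so every iterate is a policy with full support. The output $\widehat\pi$ draws an index $i<K$ at the start of the episode, with probability proportional to $\omega_i:=(1+1/K)^{-(i+1)}$, and follows $\pi_i$.

**Theorem 3.3.1** (Learned credit removes the horizon). *Under Assumptions 2.1 and 2.2 with $\zeta\le\xi$, with probability at least $1-\delta$,*

$$J(\widehat\pi)\ge J(\pi^\star)-\varepsilon\qquad\text{for all }\pi^\star\in\Pi(\kappa,D).$$

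*The number of episodes is*

$$Kn=\widetilde O\Big(\frac{\kappa\,k^8D^6}{\varepsilon^7}\,\log\frac{N|\mathcal F|}\delta\Big),$$

*where $\widetilde O$ hides only a constant and powers of $\log(2\kappa kD/\varepsilon)$.*

The proof, in Appendix D, has three steps. First, the update makes progress at a rate set by the divergence to the comparator, because the sum of squared credits is controlled by that same divergence. Second, we apply this fact with $\pi_0$ as the comparator. This shows that $M$ levels almost always suffice, so errors do not compound across rounds. Third, we transfer the error bound from $\pi_0$ to $\pi^\star$.

The third step needs care. Concentrability transfers expected sums, whereas the data control only sums truncated at one. We show that concentrability and bounded divergence together also transfer *hitting probabilities*, which is enough.

## 4 DIAGNOSTIC TASKS AND LOWER BOUNDS

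In this section there are two actions and $\pi_0$ is uniform. A learner *succeeds* if, with probability at least $3/4$, it returns a policy or mixture of policies within $\varepsilon$ of every member of $\Pi(\kappa,D)$.

### 4.1 A FEW DECISIONS HIDDEN AMONG MANY

An agent starts at the bottom of a ladder with $m$ rungs and a treasure above the last one. At each step a gate appears with a small probability $q$, and away from gates actions have no effect. At a gate, the correct action climbs one rung. The wrong action ends the episode with probability $1/2$, and otherwise moves the agent to a uniformly random rung. The agent sees an observation drawn afresh given the rung, the presence of a gate and the correct action. An unknown decoder in a class $\mathcal H$ recovers these three from the observation.

Every strategy meets at most $2m$ gates in expectation, so $T=2m/q$. Under $\pi_0$, each rung is entered with probability at least $1/(4m)$. The optimal policy that follows $\pi_0$ away from gates therefore lies in $\Pi(8m,m)$. Credit is described by the decoder and one number per rung, so $\log|\mathcal F|=\log|\mathcal H|+O(m\log(m/\xi))$.

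Theorem 3.3.1 gives $\mathrm{poly}(m,1/\varepsilon)\log(2|\mathcal H|)$ episodes, uniformly as $q\to0$. Switching at a uniform time hits a given gate with probability of order $1/T$, and importance sampling of whole trajectories faces a likelihood ratio of $2^m$.

### 4.2 POOLING OVER DELAYS

We use a version of the `Delay Dilution` task of Anonymous (2027). The first action is $a\in\{\pm1\}$, and the state stores $a$ and the time. The rewards at times $1,\dots,N$ are independent fair coins, except at one unknown time $j^\star$. There the mean is $1/2+2\varepsilon\theta a$, for an unknown sign $\theta$. The assumptions hold with $k=1$, $|\mathcal F|=3$ and $\zeta=0$, and we take $\kappa=2$ and $D=1$.

**Theorem 4.2.1** (Price of unknown and pooled delays). *Let $\varepsilon\le1/8$. A learner that succeeds on all these tasks needs at least $\log(1+N/4)/(16\varepsilon^2)$ episodes. If it observes rewards only through their sum, it needs at least $N/(128\varepsilon^2)$ episodes.*

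The proof is in Appendix E.1. For the first action, both the undiscounted REINFORCE term and the pooled hindsight data depend on the rewards only through their sum. At fixed accuracy, resolving delays therefore reduces the number of episodes from $\Omega(N)$ to $\Theta(\log N)$.

### 4.3 THE DECISIONS THAT MATTER MUST BE PAID FOR

**Theorem 4.3.1** (Dependence on $D$ is necessary). *For every integer $D\ge48$ and every $\zeta\in(0,1)$, there is a family of MDPs with $N=k=1$ that satisfies Assumption 2.2 for a common class with $\log|\mathcal F|=O(\log(D/\zeta))$. With $\kappa=4$ and $\varepsilon=1/24$, any learner that succeeds on the whole family needs more than $D$ episodes.*

The proof is in Appendix E.2. In particular, a small credit class and good coverage do not give a horizon-free bound by themselves.

## 5 CONCLUSION

When the initial policy covers good behavior and credit is representable, the number of episodes needed is governed by how much the behavior must change and by how many rewards it can affect. Several limits remain. Our upper bound has degree six in $D$, while the lower bound has degree one. The bound is statistical, since (1) is an exact minimization over $\mathcal F$. It applies to SCCA, and we make no such claim for HDCA. Finally, if good behavior requires $\Theta(T)$ separate decisions, then $D$ itself grows with the horizon.

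## REFERENCES

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

Anonymous. Time and cause: Reliability-adaptive hybrid credit assignment in reinforcement learning. Submitted to *ICLR*, 2027.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? *NeurIPS*, 2024.

Z. Gao et al. Regressing the relative future: Efficient policy optimization for multi-turn RLHF. arXiv:2410.04612, 2024.

A. Harutyunyan et al. Hindsight credit assignment. *NeurIPS*, 2019.

A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

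J. Huang, H. Zhong, L. Wang, and L. Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. arXiv:2312.04464, 2023.

K. Ji, Q. Zhao, J. He, W. Zhang, and Q. Gu. Horizon-free reinforcement learning in adversarial linear mixture MDPs. arXiv:2305.08359, 2023.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

G. Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.

A. Meulemans et al. Would I have gotten that reward? Long-term credit assignment by counterfactual contribution analysis. *NeurIPS*, 2023.

H.-R. Pan, N. Gürtler, A. Neitz, and B. Schölkopf. Direct advantage estimation. *NeurIPS*, 2022.

J. Peters and S. Schaal. Natural actor-critic. *Neurocomputing*, 2008.

D. Russo. Success conditioning as policy improvement. arXiv:2601.18175, 2026.

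A. Setlur, Z. Wang, A. Cohen, P. Rashidinejad, and S. M. Xie. Reuse your FLOPs: Scaling RL on hard problems by conditioning on very off-policy prefixes. arXiv:2601.18795, 2026.

I. Uchendu et al. Jump-start reinforcement learning. *ICML*, 2023.

R. Wang, S. Du, L. Yang, and S. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

R. Zhou, Z. Zhang, M. Fazel, and S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A RELATED WORK

Hindsight credit assignment is due to Harutyunyan et al. (2019) and was extended by Meulemans et al. (2023). We take delay-resolved credit, the idea of gating it by reliability, and the task of Section 4.2 from Anonymous (2027). Russo (2026) analyzes one step of imitating the hindsight posterior as a trust-region update.

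The closest guarantees are those for policy optimization from a covering distribution (Kakade & Langford, 2002; Agarwal et al., 2021; Uchendu et al., 2023; Gao et al., 2024). They make comparable assumptions on coverage and representation, and they are polynomial in the horizon. Setlur et al. (2026) also bound error through a divergence from the initial policy, but they restart from prefixes of successful trajectories. Huang et al. (2026) study loss of coverage during post-training. Li (2026) shows that realizability of the optimal policy alone can leave an exponential dependence on the horizon.

Horizon-free bounds are known for tabular MDPs (Wang et al., 2020; Zhou et al., 2026), linear mixtures (Ji et al., 2023) and general classes of transition models (Huang et al., 2023). These results handle exploration, which ours does not. They require structured dynamics and a total return of at most one. Xi & Xie (2026) obtain a number of transitions linear in the horizon from a value class, using repeated simulator queries and all-policy coverage.

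Several of our tools are borrowed. Without the stopping rule, the gate and the clock, (1) is direct advantage estimation (Pan et al., 2022), whose linear case goes back to the episodic natural actor-critic (Peters & Schaal, 2008). The update (2) is the Prod rule (Cesa-Bianchi et al., 2007) applied at each state, with the potential of Even-Dar et al. (2009). Foster et al. (2024) use Hellinger distance and stopping times to remove the horizon from imitation learning. Our two tail bounds use the classical John–Nirenberg iteration.

## B CONVENTIONS AND NOTATION

Sums over $t$ run over the steps of the episode, $\min\emptyset=\infty$, and a process evaluated at $\infty$ takes its final value. A *stopping time* $\tau$ is one for which $\{t<\tau\}$ is determined before $A_t$ is chosen. By Markov's inequality, the episode length has a geometric tail. This justifies optional stopping and exchanging sums with expectations below.

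For policies $\mu,\pi$ and a fixed state, let $\mathsf h^2:=\sum_a(\sqrt{\mu(a)}-\sqrt{\pi(a)})^2$, so that $\mathsf h^2\le\mathrm{KL}(\mu\|\pi)$. If $\pi g=0$, then $\mu g=\sum_a(\sqrt\mu-\sqrt\pi)(\sqrt\mu+\sqrt\pi)g$. Cauchy–Schwarz gives

$$|\mu g|\le\mathsf h\Big(\sqrt{\mu[g^2]}+\sqrt{\pi[g^2]}\Big).\tag{3}$$

## C LEARNING CREDIT FROM CLOCKED EPISODES

### C.1 PROOF OF LEMMA 3.1.1

Write $\psi_t:=\psi_g^\pi(S_t,A_t)$. Partition the steps $t\le\sigma_M$ into the possibly empty blocks

$$I_0:=\{t<\sigma_1\},\qquad I_m:=\{\sigma_m\le t<\sigma_{m+1}\}\quad(1\le m<M),\qquad I_M:=\{\sigma_M\}.$$

Let $\mathbb P^m$ be the law of a clocked episode at level $m$. Let $E$ be the event that the coin selects the proposal. For $m=0$, let $E$ be the sure event.

Consider a state–action history $h$ ending at $(S_t,A_t)$ with $t\in I_m$, a condition that $h$ determines. For $m\ge1$ we have $\Lambda_t-\Lambda_{\sigma_m}\le1$, so

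$$\mathbb P^m(h\text{ and }E)=\tfrac12e^{-(\Lambda_t-\Lambda_{\sigma_m})}\,\mathbb P^{\pi_0}(h)\ge\mathbb P^{\pi_0}(h)/(2e).$$

For $m=0$ the ratio is $e^{-\Lambda_t}\ge1/e$.

The quantity $\min\{1,\sum_{t\in I_m}\psi_t\}$ is the sum of its increments over $t\in I_m$. Each increment is a nonnegative function of such a history. Hence

$$\mathbb E^{\pi_0}\min\Big\{1,\sum_{t\in I_m}\psi_t\Big\}\le2e\,\mathbb E^m\Big[\mathbf 1_E\min\Big\{1,\sum_{t\in I_m}\psi_t\Big\}\Big].$$

On $E$, every step of $I_m$ is active. At a step drawn from $\pi$ we have $\Delta_t^2+v_t=\psi_t$. At the handover step, put $\bar g:=g-\pi g$. On $E$ we have $\Delta_t=\bar g(S_t,A_t)/2$ and $v_t=\bar g(S_t,A_t)^2/4+\pi[\bar g^2](S_t)/2$, so $\Delta_t^2+v_t=\psi_t/2$.

The right side is therefore at most $4e\,\mathbb E^m\min\{1,\sum_t(\Delta_t^2+v_t)\}$. Sum over $m$, using subadditivity of $\min\{1,\cdot\}$ and $\sum_m\mathbb P^m=(M+1)\mathbb P^{\rm clock}$. □

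### C.2 PROOF OF LEMMA 3.2.1

Fix $j$ and write $Y=Y_j$, $C=C_j^\pi$ and $X=X_\infty(C)$. Expectations refer to one fresh clocked episode.

**Step 1: the true credit martingale.** After an active step, all actions are drawn from $\pi$. At such a step, therefore,

$$\Delta_t(C)=\mathbb E[Y\mid\mathcal G_t,A_t]-\mathbb E[Y\mid\mathcal G_t].\tag{4}$$

These are some of the increments of the Doob martingale of $Y\in[0,1]$. Thus $|\Delta_t(C)|\le1$, and for every stopping time $\rho$,

$$\mathbb E\Big[\sum_{t\ge\rho}v_t(C)\,\Big|\,\mathcal G_\rho\Big]\le\tfrac14.\tag{5}$$

Starting from time zero, mark each time at which $X_t(C)$ has moved by at least $1$ since the previous mark. By (5) and Kolmogorov's inequality, each further mark occurs with conditional probability at most $1/4$. Each move is smaller than $2$. So

$$\mathbb P\big(\sup_t|X_t(C)|\ge2r-1\big)\le4^{-r}\le\xi.\tag{6}$$

**Step 2: population risk.** By (4) and orthogonality of martingale increments, $\mathbb E[YZ_f]=\mathbb E[XZ_f]$. Hence $\mathbb E(Y-Z_f)^2$ equals a constant plus

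$$d_f:=\mathbb E(Z_f-X)^2=\mathbb E\sum_{t<\nu_f}v_t(f-C)+\mathbb E\sum_{t\ge\nu_f}v_t(C).\tag{7}$$

Choose $f^\circ\in\mathcal F$ with $\|f^\circ-C\|^2\le\xi$, taking $f^\circ=0$ if $j\notin\mathcal K$. Since $v_t(g)\le(\operatorname{osc}g(S_t))^2/4$, we have $\mathbb E\sum_tv_t(f^\circ-C)\le\xi/4$.

If $\nu_{f^\circ}<\infty$, then either the event in (6) occurs or $\sup_t|X_t(f^\circ-C)|\ge1$. Thus $\mathbb P(\nu_{f^\circ}<\infty)\le5\xi/4$. Now (5) and (7) give $d_{f^\circ}\le\xi/4+5\xi/16\le\xi$.

**Step 3: concentration.** We have $|Y-Z_f|\le2r+3\le3r$. So the difference $(Y-Z_f)^2-(Y-Z_{f^\circ})^2$ lies within $18r^2$ of its mean $d_f-d_{f^\circ}$. Its variance is at most

$$36r^2\,\mathbb E(Z_f-Z_{f^\circ})^2\le72r^2(d_f+d_{f^\circ}).$$

Let $x:=\log(KN|\mathcal F|/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/K$, for all $j$ and $f$,

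$$d_f-d_{f^\circ}\le\widehat{\mathcal L}_j(f)-\widehat{\mathcal L}_j(f^\circ)+\sqrt{144r^2(d_f+d_{f^\circ})x/n}+12r^2x/n .$$

The square root is at most $(d_f+d_{f^\circ})/2+72r^2x/n$. By the choice of $n$,

$$d_f\le3d_{f^\circ}+2\big(\widehat{\mathcal L}_j(f)-\widehat{\mathcal L}_j(f^\circ)\big)+\xi.\tag{8}$$

**Step 4: the gate.** If $j\notin\mathcal K$, then $d_0=0$, and (8) gives $\widehat{\mathcal L}_j(f)\ge\widehat{\mathcal L}_j(0)-\xi/2$ for all $f$. The penalty then forces $\widehat f_j=0$.

For any $j$, the minimizer $f=\widehat f_j$ satisfies $\widehat{\mathcal L}_j(f)\le\widehat{\mathcal L}_j(f^\circ)+\xi$, so $d_f\le6\xi$. If $\nu_f<\infty$, then $|X|\ge2r-1$ or $|Z_f-X|\ge1$. This has probability at most $7\xi$. By (7), the expected sum of $\Delta_t(f-C)^2+v_t(f-C)$ over $t<\nu_f$ is at most $12\xi$. Adding these two bounds proves the lemma. □

## D PROOF OF THE MAIN THEOREM

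With probability at least $1-\delta$, the conclusion of Lemma 3.2.1 holds in all $K$ rounds. Fix such a run. From here on the functions $\pi_i$ and $f_i$ are deterministic, and expectations refer to a fresh trajectory.

Define the normalized controllable return, its credit and the errors by

$$\bar Y:=\frac1k\sum_{j\in\mathcal K}Y_j\in[0,1],\qquad C_i:=\frac1k\sum_{j\in\mathcal K}C_j^{\pi_i},\qquad g_i:=f_i-C_i,\qquad\psi_i:=\psi^{\pi_i}_{g_i}.$$

Then $\pi_iC_i=\pi_ig_i=0$, $|C_i|\le1$ and $\psi_i\le18$. By convexity, $\psi_i$ is at most the sum over $j\in\mathcal K$ of the corresponding errors of the streams. Let $\sigma^i$ be the passage time $\sigma_M$ for $\pi_i$. Lemmas 3.1.1 and 3.2.1, with $M+1\le4Lr$, give

$$\mathbb E^{\pi_0}\min\Big\{1,\sum_{t\le\sigma^i}\psi_i(S_t,A_t)\Big\}\le\alpha:=828\,kLr\xi.\tag{9}$$

Finally, put $\Psi:=\sum_{i<K}\psi_i$ and $\bar\Psi:=\pi_0\Psi$.

### D.1 A POTENTIAL INEQUALITY WITHOUT THE HORIZON

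**Lemma D.1.1** (Progress against any policy). *Fix a policy $\mu$, any initial distribution and a stopping time $\tau$. Let*

$$\Phi_i:=\mathbb E^\mu\sum_{t<\tau}\mathrm{KL}(\mu\|\pi_i)(S_t),\qquad G_i:=\mathbb E^\mu\sum_{t<\tau}C_i(S_t,A_t).$$

*Then $G_i\ge-1$ and $G_i\ge\mathbb E^\mu\bar Y-\mathbb E^{\pi_i}\bar Y-\mathbb P^\mu(\tau<\infty)$. Moreover, for every $I\le K$,*

$$\frac{\Phi_I}e+\eta\sum_{i<I}\omega_iG_i\le\Phi_0+\frac1{16}+\mathbb E^\mu\sum_{t<\tau}\Psi(S_t,A_t).\tag{10}$$

*Proof.* Fix $i$. Let $U_t\in[0,1]$ be the conditional expectation of $\bar Y$, given the history up to $S_t$, when $\pi_i$ is followed from time $t$ on. Given that history and $A_t$, the mean of $U_{t+1}$ is $U_t+C_i(S_t,A_t)$. Hence $G_i=\mathbb E^\mu[U_\tau-U_0]$. Since $\mathbb EU_0=\mathbb E^{\pi_i}\bar Y$ and $U_\infty=\bar Y$, both lower bounds on $G_i$ follow.

Next we bound $W:=\mathbb E^\mu\sum_{t<\tau}C_i(S_t,A_t)^2$. By Jensen's inequality, given the history and $A_t$, the expected increment of $(U_t-\frac12)^2$ is at least $(2U_t-1)C_i+C_i^2$. Averaging over $A_t$ and summing gives

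$$W\le\tfrac14+\mathbb E^\mu\sum_{t<\tau}|\mu C_i(S_t)|.$$

Since $|C_i|\le1$, the triangle inequality gives $\sqrt{\pi_i[C_i^2]}\le\sqrt{\mu[C_i^2]}+\mathsf h$. So (3) yields $|\mu C_i|\le\frac12\mu[C_i^2]+3\mathsf h^2$. Therefore

$$W\le\tfrac12+6\Phi_i.\tag{11}$$

Let $\mathcal E_i:=\mathbb E^\mu\sum_{t<\tau}\psi_i(S_t,A_t)$. By (3),

$$\eta|\mu g_i|\le\eta\,\mathsf h\sqrt{2\mu\psi_i}\le\eta^2\mathsf h^2+\tfrac12\mu\psi_i .$$

Also $f_i^2\le2C_i^2+2\psi_i$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. Consequently,

$$\begin{aligned}\Phi_{i+1}-\Phi_i&=-\mathbb E^\mu\sum_{t<\tau}\log\big(1+\eta f_i(S_t,A_t)\big)\\&\le-\eta G_i+\eta^2\Phi_i+\tfrac12\mathcal E_i+2\eta^2(W+\mathcal E_i)\\&\le-\eta G_i+13\eta^2\Phi_i+\eta^2+\mathcal E_i .\end{aligned}$$

Because $13\eta^2\le1/K$, multiplying by $\omega_i\in[1/e,1]$ gives

$$\omega_i\Phi_{i+1}\le\omega_{i-1}\Phi_i-\eta\omega_iG_i+\eta^2+\mathcal E_i,\qquad\omega_{-1}:=1 .$$

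Sum over $i<I$ and use $K\eta^2=1/16$. □

### D.2 ERRORS DO NOT REINFORCE THEMSELVES

**Proposition D.2.1** (Error over the whole episode).

$$p:=\mathbb E^{\pi_0}\min\Big\{1,\sum_t\bar\Psi(S_t)\Big\}\le\frac{\varepsilon^2}{100\,\kappa Dk^2}.$$

*Proof.* All probabilities are under $\pi_0$. Let

$$\tau:=\min\Big\{t:\sum_{u\le t}\bar\Psi(S_u)>1\Big\},\qquad\sigma:=\min_i\sigma^i .$$

**Step 1: the clock rarely runs out while errors are small.** Condition on any history up to $S_{t_0}$ with $t_0\le\tau$. Apply Lemma D.1.1 to the rest of the episode with $\mu=\pi_0$. Then $\Phi_0=0$, and the last term of (10) is at most $1$ by the definition of $\tau$. Since $G_i\ge-1$, $K\eta=L/4$ and $L\ge24$, every $i$ satisfies

$$\Phi_i\le e\,(L/4+17/16)\le L-1 .$$

Fix $i$. Let $\Gamma$ be the sum of $\log(\pi_0/\pi_i)(A_t\mid S_t)$ over $t_0\le t<\tau$, stopped as soon as it reaches $2L$. Each term has conditional mean $\mathrm{KL}(\pi_0\|\pi_i)(S_t)\ge0$, so $\mathbb E\Gamma\le L-1$. The variable $e^{-\Gamma}$ is a stopped likelihood ratio, so $\mathbb E\Gamma^-\le\mathbb Ee^{-\Gamma}\le1$. Thus $\mathbb E\Gamma^+\le L$, and $\mathbb P(\Gamma\ge2L)\le1/2$.

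Cut the steps before $\tau$ into consecutive runs, each ending when its own sum reaches $2L$. Each run is completed with conditional probability at most $1/2$. By (2), a single step adds at most $-K\log(1-2\eta)\le L$, so a run adds less than $3L$. Reaching $M=3Lr$ therefore requires $r$ completed runs. A union bound over $i$ gives

$$\mathbb P(\sigma<\tau)\le K2^{-r}\le K\xi.\tag{12}$$

**Step 2: errors are small while the clock runs.** Let $\beta_i:=\min\{t:\sum_{u<t}\psi_i(S_u,A_u)\ge1\}$ and $\beta:=\min_i\beta_i$. By (9), the event $\{\beta<\infty,\ \beta\le\sigma\}$ has probability at most $K\alpha$. Since $\psi_i\le18$,

$$\sum_{t\le\sigma^i,\ t<\beta_i}\psi_i(S_t,A_t)\le19\min\Big\{1,\sum_{t\le\sigma^i}\psi_i(S_t,A_t)\Big\}.$$

The event $\{t\le\sigma,\ t<\beta\}$ is determined before $A_t$ is drawn. On it we may therefore replace $\Psi(S_t,A_t)$ by $\bar\Psi(S_t)$ in expectation, which gives $\mathbb E\sum_{t\le\sigma,\,t<\beta}\bar\Psi(S_t)\le19K\alpha$. Hence

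$$\mathbb E\min\Big\{1,\sum_{t\le\sigma}\bar\Psi(S_t)\Big\}\le20K\alpha.\tag{13}$$

**Step 3: closing the loop.** On $\{\sigma\ge\tau\}$, the truncated sum in (13) equals the one defining $p$. Indeed, both are $1$ if $\tau<\infty$, and otherwise $\sigma=\infty$. By (12) and (13),

$$p\le20K\alpha+K\xi\le2\cdot10^4\,kL^3\xi_0=\frac{\varepsilon^2}{100\,\kappa Dk^2}.\qquad\square$$

### D.3 FROM THE INITIAL POLICY TO THE COMPARATOR

**Lemma D.3.1** (Transfer of hitting probabilities). *Let $\pi^\star\in\Pi(\kappa,D)$ and let $B$ be a set of nonterminal states. Let $b_0$ and $b_\star$ be the probabilities that $\pi_0$ and $\pi^\star$ ever visit $B$. Then*

$$b_\star\le b_0+2\sqrt{2\kappa Db_0}.$$

*Proof.* Let $u(s)$ be the probability that $\pi_0$ started at $s$ visits $B$. Thus $u=1$ on $B$ and $u=0$ at termination. Put

$$u'(s,a):=\mathbb E[u(S_{t+1})\mid S_t=s,A_t=a],\qquad\bar u:=\pi_0u',\qquad c:=u'-\bar u .$$

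Then $\pi_0c=0$ and $\bar u\le u$, with equality outside $B$. Summing over the whole episode, including the steps after a visit to $B$,

$$\begin{aligned}\mathbb E^{\pi_0}\sum_tc(S_t,A_t)^2&\le\mathbb E^{\pi_0}\sum_t\big(u(S_{t+1})^2-\bar u(S_t)^2\big)\le\mathbb E^{\pi_0}\sum_t\big(u(S_t)^2-\bar u(S_t)^2\big)\\&\le2\,\mathbb E^{\pi_0}\sum_t\big(u(S_t)-\bar u(S_t)\big)=2b_0 .\end{aligned}$$

By concentrability, $\mathbb E^{\pi^\star}\sum_t\pi^\star[c^2](S_t)$ and $\mathbb E^{\pi^\star}\sum_t\pi_0[c^2](S_t)$ are both at most $2\kappa b_0$.

Let $\tau$ be the first visit to $B$. Telescoping $u(S_t)$ gives $b_\star-b_0=\mathbb E^{\pi^\star}\sum_{t<\tau}\pi^\star c(S_t)$. By (3) and Cauchy–Schwarz, this is at most $\sqrt D\cdot2\sqrt{2\kappa b_0}$. □

**Lemma D.3.2** (Isolating the unreliable states). *There is a set $B$ of nonterminal states that $\pi_0$ visits with probability at most $2p$, such that*

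$$\mathbb E^{\pi_0}\sum_t\Psi(S_t,A_t)\mathbf 1\{S_t\notin B\}\le2p .$$

*Proof.* Let $\Sigma_t:=\sum_{u\ge t}\bar\Psi(S_u)$ and $q(s):=\mathbb E^{\pi_0}[e^{-\Sigma_0}\mid S_0=s]$. Take $B:=\{s:q(s)\le1/2\}$. Note that $\mathbb E^{\pi_0}[1-e^{-\Sigma_0}]\le p$. By the strong Markov property, this expectation is at least half the probability of visiting $B$. This proves the first claim.

For the second, $\bar\Psi(S_t)e^{-\Sigma_t}\le e^{-\Sigma_{t+1}}-e^{-\Sigma_t}$. Summing over $t$ and using the Markov property,

$$\mathbb E^{\pi_0}\sum_t\bar\Psi(S_t)\,q(S_t)\le\mathbb E^{\pi_0}[1-e^{-\Sigma_0}]\le p .$$

Since $q>1/2$ outside $B$, the claim follows. □

### D.4 PROOF OF THEOREM 3.3.1

Fix $\pi^\star\in\Pi(\kappa,D)$, and let $\tau$ be the first visit to the set $B$ of Lemma D.3.2. Lemma D.3.1 and Proposition D.2.1 give

$$\mathbb P^{\pi^\star}(\tau<\infty)\le2p+4\sqrt{\kappa Dp}\le0.42\,\varepsilon/k .$$

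Concentrability and Lemma D.3.2 give $\mathbb E^{\pi^\star}\sum_{t<\tau}\Psi(S_t,A_t)\le2\kappa p\le0.02$.

Apply Lemma D.1.1 with $\mu=\pi^\star$ and $I=K$. We have $\Phi_0\le D$, $\Phi_K\ge0$ and $\eta\sum_i\omega_i\ge L/(4e)$. So

$$\frac{\sum_i\omega_iG_i}{\sum_i\omega_i}\le\frac{4e\,(D+1/16+0.02)}L\le\frac{12D}L\le\frac\varepsilon{2k}.$$

A stream with zero credit has the same expected total under every policy. Therefore

$$J(\pi^\star)-J(\pi_i)=k\big(\mathbb E^{\pi^\star}\bar Y-\mathbb E^{\pi_i}\bar Y\big)\le k\big(G_i+\mathbb P^{\pi^\star}(\tau<\infty)\big).$$

Averaging with the weights $\omega_i$ gives $J(\pi^\star)-J(\widehat\pi)\le0.92\,\varepsilon$. Finally,

$$Kn=O\Big(\frac{\kappa Dk^3L^5r^3}{\varepsilon^2}\log\frac{KN|\mathcal F|}\delta\Big),$$

and $L=O(kD/\varepsilon)$ gives the stated bound. □

## E PROOFS OF THE LOWER BOUNDS

In this appendix, $n$ is the number of episodes used by an arbitrary adaptive learner.

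### E.1 PROOF OF THEOREM 4.2.1

Let $P_\theta$ be the law of the transcript and output when $j^\star$ is uniform. Let $P_0$ be the law when all rewards are fair coins. An $\varepsilon$-optimal output plays $\theta$ with probability at least $3/4$, so success implies $\mathrm{TV}(P_{+1},P_{-1})\ge1/2$. Hence $\mathrm{TV}(P_0,P_\theta)\ge1/4$ for some $\theta$.

Let $a_l$ be the first action of episode $l$, and let $R_{lj}$ be its reward at time $j$. Under $P_0$, the variables $s_{lj}:=a_l(2R_{lj}-1)$ are independent uniform signs. With full observation,

$$\frac{dP_\theta}{dP_0}=\frac1N\sum_j\prod_{l\le n}(1+4\varepsilon\theta s_{lj}),\qquad\chi^2(P_\theta\|P_0)=\frac{(1+16\varepsilon^2)^n-1}N .$$

Since $\chi^2\ge4\,\mathrm{TV}^2\ge1/4$, the first bound follows.

If only the sum $Y$ is observed, the likelihood ratio of one episode is $1+y$, where $y=4\varepsilon\theta a(2Y/N-1)$. Under $P_0$ we have $|y|\le1/2$, $\mathbb Ey=0$ and $\mathbb Ey^2=16\varepsilon^2/N$. The chain rule and $-\log(1+y)\le-y+y^2$ give $\mathrm{KL}(P_0\|P_\theta)\le16n\varepsilon^2/N$. By Pinsker's inequality this must be at least $1/8$, which gives the second bound. □

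### E.2 PROOF OF THEOREM 4.3.1

**Construction.** Let $d:=D^2$, and let $\mathcal Y$ be an alphabet of large even size. An instance is specified by $\theta\in\{1,\dots,d\}$ and a balanced labeling $z:\mathcal Y\to\{\pm1\}$. States are pairs $(x,y)\in\{\pm1\}^d\times\mathcal Y$, and the initial state is uniform. After an action $a\in\{\pm1\}$:

1. With probability $1/D$, the episode ends with a Bernoulli reward of mean $1/2+z(y)/4$.
2. Otherwise, the label $z(y)$ is overwritten by $ax_\theta$ with probability $1/D$, and is kept if not. The next $y$ is uniform among the symbols with the resulting label, and the next $x$ is independent and uniform.

The episode length is geometric with mean $D$ under every strategy.

**The assumptions hold.** Let $\pi^\star$ play $a=x_\theta$. Its divergence from $\pi_0$ is $D\log2\le D$. Under $\pi_0$, the triple $(x,y,a)$ is uniform at every step, so $\pi^\star\in\Pi(4,D)$. An overwrite occurs before termination with probability $(D-1)/(2D-1)\ge1/3$. Hence $J(\pi^\star)\ge1/2+1/12$.

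For every policy $\pi$, the function $Q^\pi$ is a function of the state plus $c_\pi ax_\theta$, for a scalar $c_\pi\in[-1,1]$. Let $\mathcal F$ consist of the functions $c\,ax_{\theta'}$, with $\theta'\le d$ and $c$ in a grid of $[-1,1]$ that contains $0$ and has mesh $\sqrt{\zeta/(4D)}$. This class satisfies Assumption 2.2 and has the stated size.

**No output is good for many $\theta$.** For a policy $\pi$, let

$$\rho_\theta(\pi):=\mathbb E_y\Big|\mathbb E_x\sum_a\pi(a\mid x,y)\,ax_\theta\Big|,$$

with $x$ and $y$ uniform. Extend $\rho_\theta$ to mixtures by averaging. By Bessel's inequality, its average over $\theta$ is at most $d^{-1/2}=1/D$.

Condition on the step at which the last overwrite occurs. At that step $x$ is uniform and independent of $y$, and each value of $y$ has probability at most $2/|\mathcal Y|$. If there is no overwrite, the final label has mean zero. So $J(\pi)\le1/2+\rho_\theta(\pi)/2$ for every labeling. Success thus requires $\rho_\theta\ge1/12$. Any given output achieves this for at most a fraction $12/D\le1/4$ of the values of $\theta$.

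**Episodes carry little information.** Draw $\theta$ and $z$ uniformly. We may generate each symbol as the image of a pair (label, fresh uniform index) under a uniformly random bijection onto $\mathcal Y$. Until an index repeats, each observed symbol is uniform among the unused ones, whatever the labels are. So, for fixed $n$ and $D$, the transcript is within total variation $o(1)$, as $|\mathcal Y|\to\infty$, of one in which the symbols are independent uniform noise. This holds uniformly over learners.

Call the law of this idealized transcript $P_\theta$. Let $P_0$ be the same law with fair-coin rewards, which does not depend on $\theta$.

Under $P_\theta$, given the observations and actions of an episode of length $\ell$, the reward has mean $1/2+b_\theta/4$, where

$$b_\theta:=\sum_{t\le\ell-2}\lambda_ta_tx_{t,\theta},\qquad\lambda_t:=\frac1D\Big(1-\frac1D\Big)^{\ell-2-t}.$$

The divergence of a fair coin from this reward is $-\frac12\log(1-b_\theta^2/4)\le b_\theta^2/6$. Whatever the actions,

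$$\mathbb E\,\frac1d\sum_\theta b_\theta^2\le\mathbb E\sum_{t,t'}\lambda_t\lambda_{t'}\frac{|\langle x_t,x_{t'}\rangle|}d\le\frac1D+\frac1{\sqrt d}=\frac2D .$$

By the chain rule and Pinsker's inequality, the average over $\theta$ of $\mathrm{TV}(P_0,P_\theta)$ is at most $\sqrt{n/(6D)}$. For $n\le D$, the average success probability is therefore at most $1/4+1/\sqrt6+o(1)$. This is below $3/4$ when $|\mathcal Y|$ is large enough. □
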